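# Relational $k$-means with Exponentially Many Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a relational $k$-means algorithm whose running time is polynomial in $\log k$. The input is an acyclic database with any number of tables and columns, so both the number of data points and the number of centers may be exponential in the input size. The algorithm outputs a small circuit that maps each data point to its center. It uses at most $(1+\epsilon)k$ centers, its cost is within an absolute constant of the optimal cost with $k$ centers, and its running time is polynomial in the size of the tables, $\log k$ and $1/\epsilon$. The extra centers can be avoided when the entries are polynomially bounded integers and $k$ is at most half the number of points. In general, avoiding them is NP-hard.

The main tool is a *searchable sample*. This is a random subset of the join, possibly of exponential size, that has a polynomial-size description. It comes close to every point of space, as a uniform sample would, and a nearby sample point can be found in polynomial time.

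## 1 Introduction

Data for learning tasks is commonly kept in a relational database with tables $T_1,\dots,T_m$. The data points are the rows of the **design matrix** $J=T_1\Join\dots\Join T_m$. A vector belongs to $J$ if its restriction to the columns of each table is a row of that table. The database is **acyclic** if its tables can be arranged in a tree so that the tables containing any given column are connected.

Let $n$ be the largest number of rows in a table, $d$ the number of columns, and $N=|J|$. We take the entries to be integers in $\{0,\dots,\Delta\}$, written in binary. Rational data can be scaled and translated to this form. The value $N$ can be as large as $n^m$.

Moseley, Pruhs, Samadian and Wang [23] call an algorithm **relational** if it runs in time polynomial in the size of the tables of an acyclic database. They asked which standard algorithms have relational counterparts of similar quality. Their test case was $k$-means, whose optimal cost is
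$$\mathrm{OPT}_k=\min_{o_1,\dots,o_k\in\mathbb R^d}\ \sum_{x\in J}\min_i\|x-o_i\|^2 .$$
They gave an $O(1)$-approximation in time polynomial in the size of the tables *and in $k$*.

For explicit data, a polynomial dependence on $k$ is harmless because $k\le N$. For relational data it is exponential for almost every $k\le N$. In particular, it rules out using clustering for quantization at a constant number of bits per column, which requires $k=2^{\Omega(d)}$. Later work has steadily reduced the dependence on $k$ [13, 14]. However, these algorithms list their centers and work through coresets, so they must take time at least $k$.

> **The Question:** Can $k$-means be approximated in time polynomial in the size of the tables, for *every* $k$?

The output must now be as compact as the input. An **assignment** is a circuit computing a map $q:J\to\mathbb Q^d$. Its **centers** are the points of $q(J)$, and its cost is $\sum_{x\in J}\|x-q(x)\|^2$.

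**Overview of Results:** The answer is positive.

**Theorem 1.1.** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Given an acyclic database, an integer $k\ge1$ and $\epsilon,\eta\in(0,1]$, it runs in time polynomial in $n,m,d,\log\Delta,\log k,1/\epsilon$ and $1/\eta$. With probability at least $1-\eta$, it outputs an assignment with at most $(1+\epsilon)k$ centers and cost at most $C\cdot\mathrm{OPT}_k$.*

The constant $C$ does not depend on $\epsilon$. Taking $\epsilon=1/(2k)$ therefore gives $k$ centers in time polynomial in $k$, as in [23]. It follows that $C$ cannot be made arbitrarily close to $1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for one table [4]. For small entries, such as binary features, no extra centers are needed even when $k$ is exponential.

**Corollary 1.2.** *For every $k\le N/2$, an assignment with at most $k$ centers and cost $O(\mathrm{OPT}_k)$ can be found with probability at least $1-\eta$ in time polynomial in $n,m,d,\Delta$ and $1/\eta$.*

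For arbitrary entries, some extra centers are necessary.

**Theorem 1.3.** *When $k$ and the entries are written in binary, it is NP-hard to output an assignment with at most $k$ centers and cost at most $2^{nm}\cdot\mathrm{OPT}_k$.*

These results are about polynomial-time solvability. Both $C$ and the degree of the polynomial are very large, and for small $k$ the earlier algorithms are much faster. Also, $q(x)$ need not be the center nearest to $x$.

**Overview of Techniques:** Let $\Omega=\{0,\dots,\Delta\}^d$, and let $B(x,r)$ be the set of rows within distance $r$ of $x$. Suppose we keep each row independently with probability somewhat above $1/M$. The resulting sample hits every ball containing $M$ rows, so it is a natural source of centers. Hashing can describe such a sample compactly. The difficulty is to *find* a sampled row near $x$, since trying nearby rows takes about $M$ attempts. We construct a correlated sample in which this search is efficient.

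**Theorem 1.4 (Searchable sample).** *Fix $\delta>0$. Given an acyclic database, $M>0$ and $\eta$, one can construct in polynomial time a description of a random set $Y\subseteq J$ and a polynomial-time search procedure with the following properties.*

- **A.** *Each row belongs to $Y$ with probability at most $Q/M$. Here $Q=\mathrm{poly}(n,m,d,\log\Delta,1/\eta)$ does not depend on $M$.*
- **B.** *With probability at least $1-\eta$, for all $x\in\Omega$ and all $r$ with $|B(x,r)|\ge M$, the search on input $x$ returns a row of $Y\cap B(x,(1+\delta)r)$.*

**Sampling Where Growth Is Slow:** Suppose that enlarging a ball by a constant factor increases its population only polynomially. We then give its rows *names*, such that all the relevant names can be discovered from a few random rows. A name determines a ball, and the sample is stored as a short list of ranks within that ball.

**Sampling Everywhere:** In general we cut the join tree into pieces with slow growth and concatenate their samples. Each piece loses a polynomial factor in density, so the total loss could be exponential. The main idea is that fast growth pays for these losses. On a piece with fast growth, a small increase in the search radius allows a much sparser sample. A greedy choice of such pieces balances gains against losses, leaving a single polynomial factor.

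**Choosing the Centers:** We select well-separated balls using the radii of Mettu and Plaxton [22]. In uncrowded regions, the selection can be computed locally. Rows in crowded regions are routed through a searchable sample, which adds very few centers. An interpolation between two selections brings the number of centers close to $k$.

**Paper Organization:** Section 2 gives a warm-up and proves Theorem 1.3. Section 3 covers related work and building blocks. Section 4 proves Theorem 1.4. Section 5 describes the clustering algorithm, and Section 6 analyzes it. One counting lemma is proved in the appendix.

## 2 Warm-up: Sampling the Hypercube

This example is for intuition only. The cube $\{0,1\}^d$ is the join of $d$ one-column tables, and squared distance is Hamming distance. We want a sparse set with an easily found point within squared distance $O(s)$ of any query.

Cut the columns into $s$ blocks and allow squared distance $1$ in each. A ball in one block has $1+d/s$ points, so we can sample the block by hashing and search it by enumeration. The product of the block samples is searchable. It is denser than an ideal sample, by a factor that grows exponentially with the number of blocks. To compensate, allow a larger constant distance in some blocks. When $d/s$ is large, each such block can be sampled at a much lower rate and can still be searched by enumeration.

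Two things go wrong for a general join. First, the balls of interest may contain exponentially many nearly identical rows, so they cannot be enumerated. Second, a larger radius may bring no additional rows. Then nothing pays for a cut, and we must avoid making one. Sections 4.1 and 4.2 handle these two issues.

### 2.1 Hardness of Using Exactly $k$ Centers

We prove Theorem 1.3 by reduction from DNF tautology. Consider a formula with $m$ variables and $t\ge1$ satisfiable terms. Put $\alpha=2^{(2t+2)m}$ and $c_0=2^mt^3$. Choose integers $L,H$ of polynomial length with $L^2/2>\alpha c_0$ and $H^2/2>\alpha(c_0+L^2/2)$.

Table $T_i$ has columns $f_0,f_i$. It contains $(j,Hb)$ whenever term $j\in\{1,\dots,t\}$ allows variable $i$ to take the value $b\in\{0,1\}$. It also contains $(L,2H)$ and $(2L,2H)$. This database is acyclic and has $n\le 2t+2$.

Group the rows of $J$ by their last $m$ coordinates. There is one group for each satisfying assignment, and giving each of these groups its own center costs at most $c_0$ in total. There is one further group $\{p,p'\}$, with $\|p-p'\|=L$. Rows in different groups are at distance at least $H$.

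Set $k=2^m+1$, and let $q$ be an $\alpha$-approximate assignment with at most $k$ centers. If the formula is not a tautology, then $\mathrm{OPT}_k\le c_0$, which forces $q(p)\ne q(p')$. If it is a tautology, there are $k$ groups and $\mathrm{OPT}_k\le c_0+L^2/2$. No two groups can share a center, so $q(p)=q(p')$. Two evaluations of $q$ thus decide the instance. ∎

## 3 Related Work and Background

**Relational Clustering:** Curtin et al. [8] gave a constant approximation using a grid coreset, whose size is exponential in the size of the schema. Moseley et al. [23] obtained time polynomial in the tables and $k$. Chen et al. [7] constructed coresets with additive error. For a fixed schema, Esmailpour and Sintos [13, 14] improved the constants and reduced the time to $\tilde O(kn)$, plus the time to cluster a coreset. We know of no earlier polynomial-time guarantee for exponentially large $k$.

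**Clustering and Quantization for Large $k$:** Massively parallel algorithms achieve a constant approximation with machines too small to store $k$ centers [9, 10]. Their total work is at least $N$. In information theory, efficient quantizers approach the rate-distortion limit asymptotically for memoryless or stationary sources [15, 18, 20]. Concatenating short codebooks is a familiar device there [15] and in product quantization [19]. Our guarantee holds for each finite instance, and the cuts depend on the query.

**Borrowed Techniques:** Our names combine locality-sensitive hashing [11] with rounding on shifted grids [16]. Section 5 uses Mettu–Plaxton radii [22, 5], independent sets within radius classes [6], and an interpolation modeled on that of Jain and Vazirani [17]. The resulting assignment is a local computation algorithm in the sense of [24].

**Relational Algorithm Building Blocks:** "Polynomial" refers to $n,m,d,\log\Delta,1/\epsilon,1/\eta$ and the bit lengths of numerical parameters. Radii have rational squares. "First" and "rank" refer to lexicographic order. Logarithms have base $2$.

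Root the join tree. By inserting copies of tables, which at most doubles $m$, assume that every node has at most two children. Each column is **owned** by the highest node containing it. A row of $J$ is a choice of one row per table in which adjacent choices agree on their common columns. For a node set $I$, let $x_I$ be $x$ with all columns not owned by $I$ set to zero.

A **piece** is a nonempty connected node set $I$ with at most one *lower neighbor*, meaning a node outside $I$ whose parent is in $I$. There are at most $m^2$ pieces, and each has at most two neighbors. Let $\sigma$ fix a table row at each neighbor. Write $X(I,\sigma)$ for the set of consistent choices on $I$ that agree with $\sigma$. Working down the tree, such a choice is determined by $\sigma$ and the columns owned by $I$. We may therefore regard $X(I,\sigma)$ as a subset of $\Omega$. The whole tree $V$ is a piece, and $X(V,\emptyset)=J$.

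Let $X$ be any of these sets, and take balls $B(z,R)$ inside $X$. Define the **approximate ball**
$$\hat B(z,R)=\Big\{y\in X:\ \sum_{i=1}^d\big\lfloor d(y_i-z_i)^2/R^2\big\rfloor\le d\Big\},\qquad \hat B(z,0)=B(z,0).$$
The next lemma uses the rounding familiar from approximate knapsack counting [12]; see also [1].

**Lemma 3.1.** *The set $\hat B(z,R)$ grows with $R$, and $B(z,R)\subseteq\hat B(z,R)\subseteq B(z,2R)$. Its size, its centroid, the rank of a given element and the element of a given rank are computable in polynomial time. The same computations are possible for the rows in an axis-parallel box.*

*Proof.* The floors lose less than $d$ in total, which gives the inclusions. To count, give each column value a monomial whose exponent is its term in the sum. Evaluate this SumProd query [2] by dynamic programming on the tree, truncating polynomials above degree $d$. Deleting table rows restricts any column to a value or an interval. The resulting counts give all the other quantities. ∎

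Estimates made during different queries must agree, so we fix their randomness in advance. Draw $\zeta_1,\dots,\zeta_L$ uniformly from $[0,1)$, to polynomially many bits. The **test points** of a nonempty approximate ball $S$ are its elements of ranks $1+\lfloor\zeta_i|S|\rfloor$. Hoeffding's inequality and a union bound give the following.

**Lemma 3.2.** *Fix at most $2^p$ pairs $(S,F)$ with $F:S\to[0,1]$. For $L=O((p+\log(2/\eta))/\xi^2)$, with probability at least $1-\eta$, the average of every $F$ on the test points of $S$ is within $\xi$ of its average on $S$.*

We also need to count objects that live on an exponentially small fraction of $J$. Given an axis-parallel grid, write $|w|$ for the number of rows of $J$ in cell $w$.

**Lemma 3.3.** *Let $M\ge1$, $v(w)=\min(|w|/M,1)$ and $G=\sum_wv(w)$. In time polynomial in the input and $1/\xi$, one can sample a list of weighted cells with the following property. For each fixed function $F$ with $0\le F\le v$, with probability at least $1-\eta$, the weighted sum of $F$ over the list is within $\xi G$ of $\sum_wF(w)$.*

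For $M=1$, estimating $G$ amounts to counting distinct projections of an acyclic join. Arenas et al. [3] gave the first randomized approximation scheme for that problem. Appendix A proves the version we need by sensitivity sampling [21].

## 4 The Searchable Sample

### 4.1 Sampling Where Growth Is Slow

**Lemma 4.1.** *Let $X=X(I,\sigma)$, $r\ge0$, $M>0$ and $\Gamma\ge1$, and put $\Lambda=4\lceil\log(4|\Omega|/\eta)\rceil$. One can construct a random set $Y\subseteq X$, a membership test, and a procedure $\mathrm{List}(x,R)$ that always returns a subset of $Y\cap B(x,R)$. All three take time polynomial in the input and $\Gamma$.*

- **A.** *Each $y\in X$ belongs to $Y$ with probability at most $\Lambda/M$.*

*With probability at least $1-\eta$, the following hold for all $x\in\Omega$.*

- **B.** *If $|B(x,r)|\ge M$ and $|B(x,400r)|\le\Gamma M$, then $Y\cap B(x,r)\ne\emptyset$.*
- **C.** *If $R\ge r$ and $|B(x,400R)|\le\Gamma M$, then $\mathrm{List}(x,R)=Y\cap B(x,R)$.*

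It will be essential that $\Gamma$ affects the running time but not $\Lambda$.

*Proof.* If $M\le2$, take $Y=X$. List enumerates $\hat B(x,R)$ when it has at most $\Gamma M$ rows, and keeps those in $B(x,R)$. If $M>2$ and $r<1$, then B is vacuous and we take $Y=\emptyset$. Assume from now on that $M>2$ and $r\ge1$. There are four independent random stages, each allowed failure probability $\eta/4$.

**Hashing:** Let $\omega=\lceil40r\rceil\le41r$. Consider $y\mapsto\lfloor(\langle g,y\rangle+s)/\omega\rfloor$, with $g$ uniform in $\{\pm1\}^d$ and $s$ uniform in $\{0,\dots,\omega-1\}$.

Two rows with difference $u$ are separated with probability at most $\mathbb E|\langle g,u\rangle|/\omega\le\|u\|/\omega$. Thus rows within distance $2r$ collide with probability at least $19/20$. Since $\mathbb E\langle g,u\rangle^4\le3\|u\|^4$, the Paley–Zygmund inequality gives $|\langle g,u\rangle|>\|u\|/2$ with probability at least $3/16$. Thus rows more than $82r$ apart collide with probability at most $13/16$.

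Put $\xi=1/(1100\,d(d+1))$. Let $h$ concatenate $p$ independent such functions, and set $\theta=(19/20)^p$. Choose the least $p$ with
$$(13/16)^p\le \xi\theta^2/(8\Gamma).$$
Since $13/16<(19/20)^2$, we have $p=O(\log(\Gamma/\xi))$, and $1/\theta$ is polynomial in $d$ and $\Gamma$.

Call $y\in X$ *eligible* if $|B(y,2r)|\ge M$ and $|B(y,170r)|\le\Gamma M$. Among the rows with hash value $h(y)$, let $A$ be those in $B(y,2r)$, let $S_0$ be those in $B(y,82r)$, and let $F$ be those in $B(y,86r)\setminus B(y,82r)$. Call $h$ *good for $y$* if
$$|A|\ge\theta M/2\quad\text{and}\quad|F|\le\xi\theta M/2 .$$
For eligible $y$, the first condition holds with probability at least $\theta/2$, because $|A|/|B(y,2r)|$ lies in $[0,1]$ and has mean at least $\theta$. The second fails with probability at most $\theta/4$, by Markov's inequality. Draw $O(\theta^{-1}\log(4|\Omega|/\eta))$ functions $h$, so that every eligible row has a good one.

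**Names:** Fix test points. For a row $y'$ and a drawn function $h$, let $S_h(y')$ be the set of rows in $B(y',84r)$ with hash value $h(y')$. Let $\mu$ be the mean of the test points of $\hat B(y',84r)$ that lie in $S_h(y')$, or $y'$ itself if there are none. Put $\gamma=\omega/(41d)\in[r/(2d),r/d]$. For each $j=0,\dots,d$, the vector with coordinates
$$\gamma\,\big\lfloor\mu_i/\gamma+j/(d+1)\big\rfloor$$
is a **name** of $y'$. Each row has polynomially many names, all within distance $85r$ of it. There are at most $(2d\Delta+3)^d$ possible names.

By Lemma 3.2, we may arrange that $\mu$ is within $\xi r$ of the centroid of $S_h(y')$ in each coordinate, whenever $S_h(y')$ has density at least $\theta/(2\Gamma)$ in $\hat B(y',84r)$. Indeed, each coordinate of $(\mu-y')/r$ is a ratio of two bounded averages, and the denominator estimates this density.

We claim that *every eligible row $y$ has a name shared by at least $\theta M/2$ rows*. Take $h$ good for $y$, and let $y'\in A$. Then $A\subseteq S_0\subseteq S_h(y')\subseteq S_0\cup F$ and $|F|\le\xi|S_0|$. Hence the centroids of $S_h(y')$ and $S_0$ are within $172\xi r$. The density condition holds because $\hat B(y',84r)\subseteq B(y,170r)$.

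Each coordinate of $\mu$ is therefore within $173\xi r\le\gamma/(3(d+1))$ of a value independent of $y'$. In each coordinate, at most one shift $j$ can round two of these estimates differently. Some shift thus gives all of $A$ the same name. As $y\in A$, the claim follows.

**Popular Names:** Fix new test points, with accuracy $\theta/(8\Gamma)$ for every function "has the name $z$". We require this accuracy on the balls $\hat B(z,85r)$ and on all approximate balls centered in $\Omega$. By monotonicity there are at most $|X|$ distinct nonempty approximate balls with a given center, so Lemma 3.2 applies.

Call $z$ **popular** if $|\hat B(z,85r)|\le\Gamma M$ and the test points of this ball estimate that at least $3\theta M/8$ rows have the name $z$. A popular name belongs to at least $\theta M/4$ rows. Conversely, a name of at least $\theta M/2$ rows is popular if its ball meets the size bound. Let $f(y)$ be the first popular name of $y$, if there is one.

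Suppose $x$ satisfies the hypothesis of B. Every $y\in B(x,r)$ is eligible, and each of its names $z$ has $\hat B(z,85r)\subseteq B(x,256r)$. Hence $f$ is defined on all of $B(x,r)$.

**Selection:** Let $M'$ be the power of two in $(M/4,M/2]$. For each popular $z$, divide $\hat B(z,85r)$ by rank into groups of $M'$ rows, the last possibly smaller. There are at most $4\Gamma+1$ groups. A pairwise independent hash function maps each pair (name, group number) to a uniform position in $\{1,\dots,M'\}$. Select $y$ if $f(y)$ is defined and $y$ occupies the chosen position of its group for the name $f(y)$. Repeat this $\Lambda/4$ times independently, and let $Y$ contain all selected rows.

In one repetition, each row on which $f$ is defined is selected with probability $1/M'<4/M$. This proves A. The selections of two rows are either independent or mutually exclusive. Under the hypothesis of B, the number of selected rows in $B(x,r)$ therefore has mean at least $2$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $1/2$. The repetitions and a union bound over $\Omega$ prove B.

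**Listing:** Collect the popular names of the test points of $\hat B(x,171R)$. For each name, compute the rows at all its chosen positions, and return those in $Y\cap B(x,R)$.

Suppose the hypothesis of C holds and $y\in Y\cap B(x,R)$. At least $\theta M/4$ rows have the name $f(y)$, and they all lie in $B(x,171R)$. They make up at least a $\theta/(4\Gamma)$ fraction of $\hat B(x,171R)$. One of them is a test point, so $y$ is returned. ∎

### 4.2 Cutting the Join Tree

A set $U\subseteq I$ **splits** a piece $I$ if all components of $I\setminus U$ are pieces. Since the tree is binary, there are at most $2|U|+1$ components.

**Lemma 4.2.** *Let $I$ be a piece.*

- **A.** *Suppose its nodes have nonnegative weights of total at most $s$. For every integer $t\ge1$, deleting fewer than $t$ suitable nodes leaves components of weight at most $s/t$.*
- **B.** *Every $U_0\subseteq I$ is contained in a set $U$ that splits $I$, has size at most $2|U_0|$, and avoids every piece $I'\subseteq I$ that $U_0$ avoids.*

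*Proof.* For A, repeatedly delete a lowest node whose remaining subtree has weight above $s/t$, and set that subtree aside.

For B, add the lower neighbor of $I$, if any, to $U_0$. Close this set under lowest common ancestors, and then remove the lower neighbor. The closure of $p\ge1$ nodes has at most $2p-1$ nodes, which gives the size bound. If a component had two lower neighbors, it would contain their lowest common ancestor, contradicting closure.

Finally, suppose two nodes outside a piece $I'$ had their lowest common ancestor in $I'$. Both would lie in the subtree of the unique lower neighbor of $I'$. So would their lowest common ancestor, a contradiction. ∎

Fix a rational $\delta\in(0,1/3]$, and let $\kappa=400^2$. Let $\mathcal S$ consist of $0$ and the powers $1,1+\delta,(1+\delta)^2,\dots$, up to the first that is at least $d\Delta^2$. These will be our squared radii. Write $u^+$ for the least element of $\mathcal S$ that is at least $u$. Take any $W\ge3mn|\mathcal S|^2$, and set
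$$H=\lceil2\kappa/\delta\rceil,\qquad c=8H+18,\qquad P=W^{2c}.$$

Fix a query $x\in\Omega$. When the rows $\sigma$ at the neighbors of a piece $I$ are understood, write
$$b_I(u)=\big|\{y\in X(I,\sigma):\|y-x_I\|^2\le u\}\big| .$$
Call $(I,u)$ **tame** if $b_I(u)\ge1$ and $b_I(\kappa u)\le P\,b_I(u)$. A **plan** for $(I,\sigma)$ consists of:

- a set $U$ that splits $I$;
- a *pinned* table row at each node of $U$, consistent with the adjacent pinned rows and with $\sigma$;
- for each component $I'$, a value $u_{I'}\in\mathcal S$ such that $(I',u_{I'})$ is tame, with neighboring rows given by the pins and $\sigma$.

The **length** of the plan is $\sum_{I'}u_{I'}$, plus the squared distance between $x$ and the pinned rows in the columns owned by $U$. Its **value** is
$$W^{-|U|}\prod_{I'}\frac{b_{I'}(u_{I'})}{W}.$$
The value counts the rows reached by the plan, with a charge of $W$ for each pin and each component. The next lemma says that all but a constant number of these charges can be recovered.

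**Lemma 4.3.** *For every $(I,\sigma)$ and $s\in\mathcal S$ with $b_I(s)\ge1$, there is a plan of length at most $(1+3\delta)s$ and value at least $W^{-c}\,b_I(s)$.*

*Proof.* We use induction on $s$, for all pieces at once. For $s=0$, take $U=\emptyset$ and $u_I=0$. Now let $s>0$, and let $B$ be the set counted by $b_I(s)$.

**A Reference Row:** For $U$ splitting $I$, the *$U$-type* of $y\in B$ records its table rows on $U$, together with the number $(\|y_{I'}-x_{I'}\|^2)^+$ for each component $I'$. There are at most $n^{|U|}|\mathcal S|^{2|U|+1}$ types. Call a type *rare* if fewer than $W^{-|U|-1}|B|$ elements have it. The fraction of $B$ with a rare type for some $U$ is at most
$$\sum_U n^{|U|}|\mathcal S|^{2|U|+1}W^{-|U|-1}\le\frac{|\mathcal S|}{W}\Big(1+\frac{n|\mathcal S|^2}{W}\Big)^m<1 .$$
Choose $y\in B$ with no rare type. For every piece $I'\subseteq I$, take its neighboring rows from $y$ and $\sigma$, and put
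$$s_{I'}=(\|y_{I'}-x_{I'}\|^2)^+,\qquad\beta_{I'}=b_{I'}(s_{I'})\ge1 .$$
An element with the same $U$-type as $y$ is determined by its restrictions to the components. Its restriction to $I'$ is counted by $\beta_{I'}$. Hence, for every $U$ splitting $I$,
$$\prod_{I'}\beta_{I'}\ \ge\ W^{-|U|-1}|B| .\tag{1}$$

**Profitable Pieces:** For a piece $I'\subseteq I$ and $u\in\mathcal S$, call $(I',u)$ *profitable* if $b_{I'}(u)\ge P\beta_{I'}$. We choose profitable pairs $(I_1,u_1),(I_2,u_2),\dots$ greedily. At step $j$, consider the pieces that are disjoint from, and not adjacent to, all earlier choices. Among their profitable pairs, take one with the smallest $u$, provided that $u\le\delta s/j$. Otherwise stop.

Suppose $t\ge0$ pairs are chosen. The $u_j$ are nondecreasing, so
$$\sum_{j=1}^tu_j\le\delta s .\tag{2}$$

**The Remaining Pieces:** Give node $v$ the weight $\|y_{\{v\}}-x_{\{v\}}\|^2$. The total weight of $I$ is at most $s$. Apply Lemma 4.2A with parameter $H(t+1)$. Let $U_0$ consist of the deleted nodes that lie outside the chosen pieces, together with the neighbors in $I$ of the chosen pieces. Extend it to $U$ by Lemma 4.2B. Then
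$$|U|\le(2H+4)(t+1),$$
and each $I_j$ is a component of $I\setminus U$.

Every other component $I'$ contains no deleted node, so it has weight at most $s/(H(t+1))$. Since $(1+\delta)^2\le2$,
$$(\kappa s_{I'})^+\le\frac{2\kappa s}{H(t+1)}\le\frac{\delta s}{t+1}.$$
The piece $I'$ was available when the greedy process stopped. Thus $(I',(\kappa s_{I'})^+)$ is not profitable, and so $(I',s_{I'})$ is tame.

**The Plan:** Pin the rows of $y$ on $U$. Use $s_{I'}$ on each component that was not chosen. On each $I_j$, use the plan given by induction for $u_j<s$. By (2), the combined length is at most
$$(1+\delta)s+(1+3\delta)\delta s\le(1+3\delta)s .$$
The plan for $I_j$ has value at least $W^{-c}P\beta_{I_j}=W^c\beta_{I_j}$. By (1), the combined value is at least
$$W^{-3|U|-1}\,W^{ct}\prod_{I'}\beta_{I'}\ \ge\ W^{ct-4|U|-2}\,|B|\ \ge\ W^{-c}|B|,$$
where the last step uses $4|U|+2\le c(t+1)$. ∎

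### 4.3 Sampling and Searching

*Proof of Theorem 1.4.* It suffices to obtain the factor $1+2\delta$ for rational $\delta\le1/3$.

**Construction:** A *label* is a pair $(u,\ell)$ with $u\in\mathcal S$ and $\ell\in\{0,\dots,\lceil m\log n\rceil\}$. For every $(I,\sigma)$ and every label, independently construct a set $Y(I,\sigma,u,\ell)$ by Lemma 4.1, with radius $\sqrt u$, mass $2^{\ell-1}$ and $\Gamma=2P$. Divide the failure probability $\eta$ among these polynomially many sets. The resulting $\Lambda$ does not depend on $W$. We can therefore take $W$ to be a polynomially bounded power of two that is at least $3mn|\mathcal S|^2$ and at least $2\Lambda$ times the number of labels.

Put $y\in J$ in $Y$ if there are a set $U$ splitting $V$ and labels $(u_I,\ell_I)$ on its components with two properties. First, $y_I\in Y(I,\sigma,u_I,\ell_I)$ for every component, where $\sigma$ is read from $y$. Second,
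$$W^{-|U|}\prod_I\frac{2^{\ell_I}}W\ \ge\ W^{-c}M .\tag{3}$$

**Density:** Fix $y$, $U$ and labels satisfying (3). By independence, the first property holds with probability at most
$$\prod_I\frac{2\Lambda}{2^{\ell_I}}\le\frac{W^c}{M}\,W^{-|U|}\prod_I\frac{2\Lambda}{W}.$$
Summed over all labels, the last product is at most $1$. Also $\sum_UW^{-|U|}\le(1+1/W)^m\le3$. This proves A with $Q=3W^c$.

**Search:** Given $x$, run $\mathrm{List}(x_I,\sqrt u)$ on every set $Y(I,\sigma,u,\ell)$. Among all rows assembled from pins and listed elements subject to (3), return one nearest to $x$.

This is a dynamic program on the tree. The logarithm of the left side of (3) is an additive integer score with polynomial range. For each node, each pinned row at its parent and each score, store the least squared distance on the node's subtree. Either the node is pinned, or it is the top of a piece whose lower neighbor, if any, is pinned. In both cases the remaining score is divided between at most two subtrees with pinned parents.

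Suppose $|B(x,r)|\ge M$. We may take $r$ minimal, so that $r^2$ is an integer at most $d\Delta^2$. Apply Lemma 4.3 to $V$ with $s=(r^2)^+$, and set $\ell_I=\lceil\log b_I(u_I)\rceil$ on each component of the plan. The bound on the value gives (3). Tameness gives $b_I(\kappa u_I)\le2P\cdot2^{\ell_I-1}$. By parts B and C of Lemma 4.1, the list for each component is nonempty. The search therefore finds a row at squared distance at most $(1+3\delta)(1+\delta)r^2\le(1+2\delta)^2r^2$. ∎

## 5 Choosing the Centers

From now on all balls are taken in $J$, and $\mathrm{OPT}=\mathrm{OPT}_k$. If $k\ge N$, output the identity map. Otherwise, note that a cluster of $p$ distinct integer points costs at least $\binom p2/p=(p-1)/2$. Hence
$$\mathrm{OPT}\ge(N-k)/2\ge1/2 .\tag{4}$$

Each random step below is allowed failure probability $\eta_0$. The number of steps is polynomial and independent of $\eta_0$, so some $\eta_0=\eta/\mathrm{poly}$ suffices. Let $Q$ come from Theorem 1.4 with $\delta=1$ and failure probability $\eta_0$. Set
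$$\epsilon'=\epsilon/4,\qquad a=10^6,\qquad G^*=\frac{64d^4(\lceil\log N\rceil+1)}{\eta_0},\qquad\Gamma=\frac{2048\,QG^*}{\epsilon'\eta_0}.$$

**Levels and Radii:** A **level** $\lambda$ is an integer power of $4$. It plays the role of a price per center. For a row $x$, let $\rho_\lambda(x)$ be the least integer power $r$ of $2$ with
$$r^2|\hat B(x,r)|\ge\lambda .$$
It belongs to the set $\mathcal R_\lambda$ of powers of two with $\lambda/N\le r^2\le\lambda$.

For each $r\in\mathcal R_\lambda$, take a grid of side $r/(2d)$. Shift it independently in each coordinate by one of $d$ equally spaced offsets, chosen uniformly. Its cells have diameter at most $r/2$. Define
$$G_{\lambda,r}=\sum_w\min(|w|r^2/\lambda,\,1),\qquad G_\lambda=\sum_{r\in\mathcal R_\lambda}G_{\lambda,r}.$$

**Sites:** For $r\in\mathcal R_\lambda$, construct $Y_{\lambda,r}$ by Lemma 4.1, with radius $2r$, mass $\lambda/r^2$ and growth parameter $4\Gamma$. A **site** of level $\lambda$ is a pair $(z,r)$ with $z\in Y_{\lambda,r}$ and
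$$|\hat B(z,4r)|\ge\lambda/r^2,\qquad|\hat B(z,ar)|\le\Gamma\lambda/r^2 .\tag{5}$$
Distances to a site are measured to $z$. Its **core** is $\hat B(z,10r)$, and its **center** is the centroid of the core. Its **zone** is the closed Euclidean ball of radius $50r$ around $z$.

A site $(z,r)$ is *minimal* if no site of the same level and smaller radius lies within $100r$. Two minimal sites *conflict* if they have the same level and radius $r$ and lie within $100r$ of each other.

Give the minimal sites random priorities. A site belongs to the greedy maximal independent set of the conflict graph if no earlier conflicting site does. To test this, examine the earlier conflicting sites recursively in priority order, stopping when a member is found. Abort the whole test after a polynomial number of calls. Each minimal site is thereby **accepted**, **rejected** or **undecided**. Let $A_\lambda$ be the set of accepted and undecided sites.

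We define a partial map $\varphi_\lambda:J\to A_\lambda$. Start at the first site of radius $\rho_\lambda(x)$ within $2\rho_\lambda(x)$ of $x$, if there is one. While the current site is not minimal, move to the first site that witnesses this. If the final site is rejected, move to the accepted site that caused its rejection.

**Algorithm for Selecting the Sites:** Scan the levels downward, starting from the least level above $Nd\Delta^2$. At level $\lambda$, do the following.

1. Estimate $G_\lambda$ within a factor $2$. If the estimate exceeds $4G^*k$, or if $\lambda k\le1/2$, stop. This is **Case I**.
2. Otherwise, estimate $|A_\lambda|$ within $\epsilon'k$. If the estimate exceeds $(1+2\epsilon')k$, stop. This is **Case II**.

Let $\lambda$ be the stopping level. In Case I, set $A=A_{4\lambda}$.

In Case II, let $A(0)$ be the set of all defined values $\varphi_\lambda(z)$ with $(z,r)\in A_{4\lambda}$. Let $A(i)$ also include the members of $A_\lambda$ among the first $i$ elements of $\Omega\times\mathcal R_\lambda$. The last of these sets is $A_\lambda$. All their sizes are estimated within $\epsilon'k$ when needed. If the estimate for $A(0)$ exceeds $(1+2\epsilon')k$, set $A=A(0)$. Otherwise, use binary search to find $i$ such that the estimate for $A(i+1)$ exceeds this threshold and that for $A(i)$ does not. Set $A=A(i)$.

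None of these sets is listed. Each is represented by its membership test.

**Algorithm for Assigning a Row:** For each $R\in\mathcal R_{4\lambda}$, construct a fresh searchable sample $Z_R$ with mass $\Gamma\lambda/(16R^2)$. A row $y\in Z_R$ with $\rho_{4\lambda}(y)\ge R$ is a **spare center**.

To *route* a row $x$, put $R=\rho_{4\lambda}(x)$ and test whether
$$|\hat B(x,13aR)|\le\Gamma\lambda/(16R^2).\tag{6}$$

- If (6) holds, let $(z,r)=\varphi_{4\lambda}(x)$. In Case I, end at the center of this site. In Case II, end at the center of $\varphi_\lambda(z)$.
- If (6) fails, search $Z_R$ with query $x$ to get a row $y$. If $\rho_{4\lambda}(y)\ge R$, end at $y$. Otherwise, continue by routing $y$.

Let $q(x)$ be the end of this route, with one exception. If $x$ lies in the core of an accepted site of $A$ whose center is nearer, use that center.

## 6 Analysis of the Clustering Algorithm

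We first show that the algorithm can be implemented in polynomial time. We then bound the number of centers, and finally the cost. Throughout, we assume that none of the random steps fails.

### 6.1 Finding and Counting Sites

**Lemma 6.1.** *The following can be listed in polynomial time.*

- **A.** *Given a row $x$ and a level, all sites $(z,r)$ of that level with $\|x-z\|\le1000r$.*
- **B.** *Given a site $(z,r)$ of level $\lambda$, all sites $(z',r')$ of level $\lambda$ or $4\lambda$ with $\|z-z'\|\le1000\max(r,r')$.*

*Proof.* For B, fix the level $\lambda'$ and radius $r'$, and put $R=\max(r,r')$. Run $\mathrm{List}(z,1000R)$ on $Y_{\lambda',r'}$ and test (5) on its output. Suppose a site of the required kind exists. Then $B(z,400000R)$ lies within distance $aR$ of whichever of the two sites has radius $R$. By (5), it has at most $4\Gamma\lambda'/r'^2$ rows. So the list is complete by Lemma 4.1C. The same argument with $\mathrm{List}(x,1000r)$ proves A. ∎

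Let $D$ be a polynomial bound on the output size of List. The conflict graph has degree at most $D$. Minimality, membership in $A_\lambda$ and the map $\varphi_\lambda$ are all computable in polynomial time.

**Lemma 6.2.** *Accepted sites of the same level have disjoint zones. For a row $x$, put $\rho=\rho_\lambda(x)$. If $\varphi_\lambda(x)$ is defined, it has radius at most $\rho$ and lies within $202\rho$ of $x$. It is defined whenever $|B(x,3a\rho)|\le\Gamma\lambda/\rho^2$.*

*Proof.* Two accepted sites are farther apart than $100$ times the larger radius. This follows from minimality if the radii differ, and from independence otherwise.

The recursive test that causes a rejection uses fewer calls than the whole test, so the responsible site is indeed accepted. Along the moves defining $\varphi_\lambda$, the radius at least halves at every move except possibly the last. The total distance is at most $2\rho+100(\rho+\rho/2+\cdots)=202\rho$.

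Finally, $|B(x,2\rho)|\ge\lambda/\rho^2$. Under the stated hypothesis, Lemma 4.1B gives $z\in Y_{\lambda,\rho}\cap B(x,2\rho)$. We have $B(x,2\rho)\subseteq\hat B(z,4\rho)$ and $\hat B(z,a\rho)\subseteq B(x,3a\rho)$. Thus $(z,\rho)$ is a site. ∎

A site $(z,r)$ of level $4\lambda$ has $\rho_\lambda(z)\le4r$, by (5). Hence $\varphi_\lambda(z)$, if defined, lies within $808r$ of $z$. Lemma 6.1B therefore finds all possible preimages of a given site. This gives a polynomial-time membership test for every $A(i)$.

**Lemma 6.3.** *At every level, $G_\lambda\le G^*(k+\mathrm{OPT}/\lambda)$.*

*Proof.* Fix $r$, and surround each optimal center by a cube of half-width $r/(8d^2)$. In each coordinate, at most one of the $d$ offsets cuts this cube. The cube thus meets at most $(1+1/d)^d<3$ cells in expectation. At most $64d^4\,\mathrm{OPT}/r^2$ rows lie outside all the cubes, and each contributes at most $r^2/\lambda$. So $\mathbb E\,G_{\lambda,r}\le3k+64d^4\,\mathrm{OPT}/\lambda$. Sum over $r$ and apply Markov's inequality. ∎

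Step 1 is implemented by Lemma 3.3. A level that passes Step 1 has $G_\lambda\le8G^*k$. By Lemma 6.3 and (4),
$$\lambda k\le\mathrm{OPT}\quad\text{in Case I.}\tag{7}$$

**Lemma 6.4.** *A level that passes Step 1 has at most $8D\Gamma G^*k$ sites. For any set $\mathcal A$ of these sites with a polynomial-time membership test, $|\mathcal A|$ can be estimated within $\epsilon'k$ in polynomial time.*

*Proof.* Fix $r$, put $M=\lambda/r^2$, and define
$$F(x)=\sum_{(z,r)\in\mathcal A:\ x\in\hat B(z,4r)}\frac1{|\hat B(z,4r)|}.$$
Then $\sum_xF(x)$ is the number of sites of radius $r$ in $\mathcal A$. By Lemma 6.1A and (5), $F(x)$ is computable and is at most $D/M$.

Let $F(w)$ be the sum of $F$ over a cell $w$. If $F(w)>0$, then the rows of $w$ lie within $9r$ of a site of radius $r$, so $|w|\le\Gamma M$. Consequently $F(w)\le D\Gamma v(w)$, where $v(w)=\min(|w|/M,1)$. Summing over cells and radii proves the first statement.

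For the second, apply Lemma 3.3 to $F/(D\Gamma)$ and to $v$. A sampled cell with $|w|>\Gamma M$ has $F(w)=0$. In any other sampled cell, uniform sampling estimates $F(w)$ within $\xi D\Gamma v(w)$. The total error over all radii is at most $3\xi D\Gamma G_\lambda$. This is at most $\epsilon'k$ for an inverse-polynomial $\xi$. Each estimate uses fresh randomness. ∎

We use the following theorem of Yoshida, Yamamoto and Ito [25]. In a graph with $p$ vertices and $e$ edges, run the recursive greedy test from a uniformly random vertex, under a uniformly random order. Then the expected number of calls is at most $1+e/p$.

**Lemma 6.5.** *The priorities can be given a polynomial-size description so that a level passing Step 1 has at most $\epsilon'k$ undecided sites.*

*Proof.* Abort after $L$ calls. A test then reads at most $L(D+1)$ priorities. If priorities come from an $L(D+1)$-wise independent hash function, each test behaves as it would under full independence. Break ties lexicographically. With polynomially many bits, fully independent priorities have a tie with probability at most $1/L$.

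By the cited theorem, the expected fraction of undecided sites is at most $(D+2)/L$. By Lemma 6.4, a polynomial $L$ makes their expected number at most $\eta_0\epsilon'k$. Apply Markov's inequality. ∎

### 6.2 Bounding the Number of Centers

Fix $k$ optimal centers. Call a site $(z,r)$ of level $\lambda$ **empty** if no optimal center lies within $9r$ of $z$. Each row of $\hat B(z,4r)$ then pays at least $r^2$ in the optimum, so these rows pay at least $\lambda$ together. Since zones are disjoint,
$$\text{at most }\mathrm{OPT}/\lambda\text{ accepted sites of level }\lambda\text{ are empty.}\tag{8}$$

**Lemma 6.6.** *The scan stops after polynomially many levels, and it does not stop at its first level. The set $A$ has at most $(1+3\epsilon')k$ sites. In Case II, at least $k$ of them are accepted. There are at most $\epsilon'k$ spare centers.*

*Proof.* The scan stops at the latest when $\lambda k\le1/2$. In Case II we have $|A_\lambda|>(1+\epsilon')k$, so more than $k$ sites are accepted and one of them is empty. By (7) and (8), both cases give $\lambda\le\mathrm{OPT}\le Nd\Delta^2$. Thus $\lambda$ is not the first level, and level $4\lambda$ passed both steps.

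It follows that $|A(0)|\le|A_{4\lambda}|\le(1+3\epsilon')k$. A set found by the binary search obeys the same upper bound. Consecutive sets $A(i)$ differ in at most one site, so in Case II we have $|A|>(1+\epsilon')k-1$. By Lemma 6.5, more than $k-1$ sites of $A$ are accepted.

Finally, fix $R$ and put $M=4\lambda/R^2$. If $\rho_{4\lambda}(y)\ge R$, then $|\hat B(y,R/2)|<4M$, so the cell of $y$ has fewer than $4M$ rows. There are therefore at most $4MG_{4\lambda,R}$ such rows. Each belongs to $Z_R$ with probability at most $64Q/(\Gamma M)$. The expected number of spare centers is at most $256\,QG_{4\lambda}/\Gamma\le\eta_0\epsilon'k$. Markov's inequality finishes the proof. ∎

### 6.3 Comparing the Cost to Optimal

For an optimal cluster $K$ with center $o$, write $\mathrm{cost}(K)=\sum_{x\in K}\|x-o\|^2$.

**Lemma 6.7.** *Every route ends, after polynomially many steps, at a spare center or at the center of a site in $A$. For $x\in K$,*
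$$\|x-q(x)\|^2=O\Big(\|x-o\|^2+\frac{\mathrm{cost}(K)+\lambda}{|K|}\Big).$$

*Proof.* Suppose (6) holds. By Lemma 6.2, $(z,r)=\varphi_{4\lambda}(x)$ is defined, with $r\le R$ and $\|x-z\|\le202R$. Put $\rho=\rho_\lambda(z)\le4R$. Then $B(z,3a\rho)\subseteq B(x,13aR)$, and by (6) this ball has at most $\Gamma\lambda/\rho^2$ rows. Thus $\varphi_\lambda(z)$ is also defined in Case II, and it belongs to $A(0)\subseteq A$. In both cases the route ends within $O(R)$ of $x$.

Suppose (6) fails. Then $|B(x,26aR)|$ exceeds the mass parameter of $Z_R$, so the search moves at most $52aR$. If the route continues, $R$ at least halves. Summing a geometric series gives $\|x-q(x)\|=O(\rho_{4\lambda}(x))$.

Let $R_x^2=\|x-o\|^2+(\mathrm{cost}(K)+\lambda)/|K|$. At least half of $K$ lies within $\sqrt2R_x$ of $o$, and hence within $3R_x$ of $x$. For the power of two $r\in[3R_x,6R_x)$,
$$r^2|\hat B(x,r)|\ge9R_x^2|K|/2\ge4\lambda .$$
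So $\rho_{4\lambda}(x)<6R_x$. ∎

*Proof of Theorem 1.1.* Lemmas 6.6 and 6.7 give at most $(1+4\epsilon')k=(1+\epsilon)k$ centers. Once its random choices are fixed, $q$ is a deterministic polynomial-time procedure, and we output its circuit. All procedures are cut off at their polynomial time bounds in case a random step fails.

By Lemma 6.7, each optimal cluster $K$ pays $O(\mathrm{cost}(K)+\lambda)$ under $q$. In Case I the total is $O(\mathrm{OPT})$, by (7).

In Case II, take exactly $k$ accepted sites of $A$. Suppose $e$ of them are empty. Among the others, suppose $p_1$ have exactly one optimal center in their zone and $p_2$ have at least two. Call the optimal centers in those $p_1$ zones *matched*. The zones are disjoint, so
$$p_1+2p_2\le k=e+p_1+p_2 .$$
Hence $p_2\le e$. By (8), the number of unmatched optimal centers is $k-p_1\le2e\le2\,\mathrm{OPT}/\lambda$. Their clusters pay $O(\mathrm{OPT})$ in total.

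Now let $o$ be matched to $(z,r)$, and let $K$ be its cluster. We have $\|o-z\|\le9r$. A row in the core is within $20r$ of $z$. It is therefore within $29r$ of $o$ and more than $30r$ from every other optimal center. So the core is contained in $K$. Its rows may all use its centroid, and hence together they pay no more than in the optimum.

A row $x\in K$ outside the core has $\|x-o\|>r$. Also $|K|\ge|\hat B(z,4r)|\ge\lambda/r^2$, so $\lambda/|K|\le\|x-o\|^2$. By Lemma 6.7, these rows pay $O(\mathrm{cost}(K))$ together. Matched clusters thus also pay $O(\mathrm{OPT})$ in total. All the hidden constants are absolute. ∎

*Proof of Corollary 1.2.* If $k\le d\Delta^2$, apply Theorem 1.1 with $\epsilon=1/(2k)$. Otherwise apply it with $\epsilon=1/(d\Delta^2)$ and $k_1=\lfloor k/(1+\epsilon)\rfloor\ge1$ in place of $k$. The $k-k_1$ smallest optimal clusters contain at most $(\epsilon+1/k)N\le2N/(d\Delta^2)$ rows. Reassigning each of these rows costs at most $d\Delta^2$. By (4), $\mathrm{OPT}_k\ge N/4$, so $\mathrm{OPT}_{k_1}\le\mathrm{OPT}_k+2N\le9\,\mathrm{OPT}_k$. ∎

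## Appendix A: Sampling Grid Cells

*Proof of Lemma 3.3.* Assume $\xi\le1$. A cell specifies one grid interval per column. A *partial cell* for a subtree specifies the intervals of the columns owned by that subtree.

Process the nodes from the leaves upward. For each maximal processed subtree, keep a list of weighted partial cells. The weight $\mathrm{wt}(w)$ of a full cell is the product of the weights of its restrictions, where a restriction absent from its list has weight zero. Initially all full cells have weight $1$. We track the two sums $\sum_w\mathrm{wt}(w)F(w)$ and $\Phi=\sum_w\mathrm{wt}(w)v(w)$.

To process node $u$, form *candidates* by combining one entry from each child's list with the intervals of a row of $T_u$ in the columns owned by $u$. Each distinct candidate $p$ gets the product of its children's weights. For $\tau\in T_u$, let $\alpha_\tau(p)$ be the number of consistent choices on the subtree that lie in $p$ and use $\tau$. This is a box count. Discard candidates for which every $\alpha_\tau(p)$ is zero. No nonempty full cell has changed weight.

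Write a full cell as $(p,o)$, where $o$ specifies the other columns. Its weight factors as $\mathrm{wt}(p)\,\mathrm{wt}(o)$. By the tree structure,
$$|(p,o)|=\sum_\tau\alpha_\tau(p)\beta_\tau(o),$$
where $\beta_\tau(o)$ counts the completions outside the subtree that lie in $o$ and agree with $\tau$. Define
$$\Phi(p)=\sum_o\mathrm{wt}(o)\,v(p,o),\qquad\Phi_\tau(p)=\sum_o\mathrm{wt}(o)\min\big(\alpha_\tau(p)\beta_\tau(o)/M,\,1\big).$$
Then $\Phi=\sum_p\mathrm{wt}(p)\Phi(p)$ and $\Phi_\tau(p)\le\Phi(p)\le\sum_\tau\Phi_\tau(p)$.

Let *class* $(\tau,j)$ contain the candidates with $2^j\le\alpha_\tau(p)<2^{j+1}$. The number $K$ of nonempty classes is at most $n(m\log n+1)$. If $p$ and $p'$ are in class $(\tau,j)$, then $\Phi_\tau(p)\le2\Phi_\tau(p')\le2\Phi(p')$. Averaging over $p'$ gives
$$\Phi_\tau(p)\le2\Phi/\mathrm{wt}(\tau,j),$$
where $\mathrm{wt}(\tau,j)$ is the total weight of the class.

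Choose a nonempty class uniformly, and then choose one of its members in proportion to weight. Let $\pi(p)$ be the resulting probability of $p$. Summing the last inequality over the classes containing $p$ gives
$$\mathrm{wt}(p)\Phi(p)/\pi(p)\le2K\Phi .$$
The new list consists of $L$ independent draws, with each draw of $p$ contributing weight $\mathrm{wt}(p)/(L\pi(p))$.

Since $0\le F\le v$, each tracked sum becomes an average of $L$ independent variables in $[0,2K\Phi]$, whose mean is the old value of that sum. Take $L=O(K^2m^2\xi^{-2}\log(4m/\eta))$. By Hoeffding's inequality, both sums change by at most $\xi\Phi/(4m)$, except with probability $\eta/m$. To keep bit lengths polynomial, round the new weights with relative error at most $\xi/(8m)$. The total change at this node is then at most $\xi\Phi/(2m)$.

Over the $m$ nodes, $\Phi$ stays below $(1+\xi/(2m))^mG\le2G$. The sum for $F$ therefore changes by at most $\xi G$ in total. The list at the root is the required sample. ∎
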